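# Homogeneous reformulations of quadratic optimization problems: the size needed to improve on the DNN relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how large a semidefinite relaxation must be to improve on the doubly nonnegative (DNN) relaxation in a way that survives reformulation. The problems are in homogeneous form, with nonnegative variables, rational linear equations and complementarity constraints. A relaxation may depend arbitrarily on these constraints, but not on the objective or the normalization. Fix a valid quadratic inequality, and require that it be certified after every nonnegative linear substitution that derives its constraints from those of a problem with $N$ variables. If the DNN relaxation proves the inequality on each polyhedral piece of the feasible cone, size $N^{O(\log N)}$ suffices. Otherwise size $2^{N^{\Omega(1)}}$ is necessary. When the constraints are all linear, or all of complementarity type, polynomial size suffices if and only if the DNN relaxation itself proves the inequality. On each of these two classes, the DNN relaxation is therefore, instance by instance, the tightest semidefinite relaxation of polynomial size that such reformulations never weaken.

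**Keywords** Doubly nonnegative relaxation · Lagrangian–conic relaxation · Complementarity constraints · Extended formulations

**Mathematics Subject Classification** 90C20 · 90C22 · 68Q17

## 1 Introduction

Our starting point is the quadratic optimization problem (QOP)

$$\text{minimize}\ \left\{u^TCu+2c^Tu \;\middle|\; u\ge 0,\ Bu+b=0,\ u_iu_j=0\ ((i,j)\in\mathcal E)\right\}. \tag{1}$$

When its linear constraints define a bounded set, this problem has an exact but intractable completely positive formulation [9]. The usual substitute is the doubly nonnegative (DNN) relaxation. For linear constraints it combines semidefiniteness with products of pairs of constraints [3], and for the stable set problem it gives Schrijver's bound [22].

Kim, Kojima and Toh [14] homogenize (1) and move both kinds of constraints into the objective with one multiplier. A lower bound is then certified by testing whether one matrix lies in a dual cone. Their theory allows any closed convex cone between the completely positive and DNN cones, while their algorithm uses the DNN cone. This leaves a basic question. Could another cone of moderate size, perhaps one built from the constraints, give better bounds?

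Hierarchies of relaxations do give better bounds on individual instances, but the gain depends on how the instance is written. Whatever a level of Parrilo's hierarchy certifies beyond the DNN relaxation is lost after a suitable diagonal scaling [11], or after adding a zero row and column [16]. The DNN relaxation has no such defect. It is never weakened by a substitution $x=Wx'$ with $W\ge0$ that turns the old constraints into linear combinations of the new ones.

The results of [11,16] concern one hierarchy over the orthant. For arbitrary semidefinite programs, Bodirsky, Kummer and Thom [5] ruled out an exact description of the copositive cone of order at least five. Lee, Raghavendra and Steurer [17] related the size of semidefinite relaxations to the degree of sums of squares. Exponential lower bounds were recently obtained for matchings [20] and for constraint satisfaction [15]. These theorems do not identify which inequalities beyond the DNN relaxation can be enforced at small cost.

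We study this question for relaxations that may use the homogeneous constraints in any way, but may not use the objective or the normalization. To each valid inequality we attach a cost: the size needed to certify all its substitution instances in problems with $N$ variables. For rational constraints, we prove the following.

- The cost is either $N^{O(\log N)}$ or at least $2^{N^{\Omega(1)}}$. The first case occurs exactly when the DNN relaxation proves the inequality on every polyhedral piece of the feasible cone.
- With linear constraints only, every inequality not proved by the DNN relaxation has cost at least $2^{N^{\Omega(1)}}$.
- With complementarity constraints only, every such inequality has cost at least $N^{(\log N)^{1-o(1)}}$ for infinitely many $N$. Thus the quasipolynomial upper bound is nearly sharp.

It follows that the DNN relaxation is optimal on each of the last two classes, among relaxations of polynomial size that reformulation never weakens. No complexity assumption is used. When both kinds of constraints are built into the relaxation, we do not determine which inequalities have polynomial cost.

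Section 2 describes the model. Section 3 states the results and proves the upper bounds. The lower bounds are proved in Sect. 4. Section 5 gives examples that also explain the hypotheses, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notation and symbols

We write $[n]=\{1,\dots,n\}$. The symbols $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb N^n$ denote the symmetric, the positive semidefinite, and the symmetric entrywise nonnegative matrices of order $n$. We put $Q\bullet X=\operatorname{tr}QX$ and $Q(x)=x^TQx$. The dual of a cone $\mathbb K$ is $\mathbb K^*$. Norms are Euclidean or Frobenius, and $\mathbf E$ is the uniform average unless a measure is named.

### 2.2 A homogeneous model and its relaxations

A *system* $\mathcal S=(A,\mathcal E)$ in $n$ variables consists of a rational matrix $A$ with $n$ columns and the edge set $\mathcal E$ of a simple graph on $[n]$. Its feasible cone is

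$$F(\mathcal S)=\{x\in\mathbb R^n_+ : Ax=0,\ x_ix_j=0\ ((i,j)\in\mathcal E)\}.$$

We call $\mathcal S$ a *linear system* if $\mathcal E=\emptyset$, and a *complementarity system* if $A=O$. As in [14], QOP (1) takes the form

$$\inf\{Q_0(x) : x\in F(\mathcal S),\ H_0(x)=1\} \tag{2}$$

with $x=(x_0,u)$, $A=(b\ \ B)$ and the normalization $H_0(x)=x_0^2$.

A *relaxation of $\mathcal S$ of order $r$* is a cone

$$\mathbb K=\{\mathcal P(t):\mathcal L(t)\in\mathbb S^r_+\}\subset\mathbb S^n$$

that contains $xx^T$ for all $x\in F(\mathcal S)$. Here $\mathcal P$ and $\mathcal L$ are arbitrary real linear maps on a finite-dimensional space. Linear equations cost nothing in this measure, and orders add under sums and intersections of cones. We say that $\mathbb K$ *certifies* $Q$ if $Q\in\mathbb K^*$. Certifying $Q_0-yH_0$ proves the lower bound $y$ for (2).

The DNN relaxation is

$$\mathbb D(\mathcal S)=\{X\in\mathbb S^n_+\cap\mathbb N^n : AX=O,\ X_{ij}=0\ ((i,j)\in\mathcal E)\}.$$

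Its order is at most $n^2$. For $I\subset[n]$, let $\mathbb D_I(\mathcal S)$ consist of its members that vanish outside $I\times I$. The cone $F(\mathcal S)$ is a union of polyhedral pieces, one for each stable set $I$ of the graph. Relaxing each piece separately gives

$$\mathbb D^\vee(\mathcal S)=\sum_{I\text{ stable}}\mathbb D_I(\mathcal S)\ \subset\ \mathbb D(\mathcal S).$$

The two cones coincide for a linear system.

### 2.3 Substitutions and reformulations

Let $\mathcal S'=(A',\mathcal E')$ be a system in $N$ variables. A *substitution* from $\mathcal S'$ to $\mathcal S$ is a nonnegative $n\times N$ matrix $W$ satisfying two conditions.

**Condition (a)** If $A'x'=0$, then $AWx'=0$.

**Condition (b)** If $(i,j)\in\mathcal E$, $W_{ia}>0$ and $W_{jb}>0$, then $(a,b)\in\mathcal E'$.

These conditions immediately give

$$WF(\mathcal S')\subset F(\mathcal S),\qquad W\,\mathbb D(\mathcal S')\,W^T\subset\mathbb D(\mathcal S). \tag{3}$$

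We call $W$ a *reformulation* if $WF(\mathcal S')=F(\mathcal S)$. In that case the data $\mathcal S'$, $W^TQ_0W$ and $W^TH_0W$ define a problem with the same optimal value as (2).

## 3 Main results

### 3.1 The cost of an inequality

Fix $\mathcal S$ and $Q\in\mathbb S^n$. The *cost* $\rho(N)$ is the least $r$, possibly infinite, with the following property. Every system $\mathcal S'$ in at most $N$ variables has a relaxation of order at most $r$ that certifies $W^TQW$ for every substitution $W$ from $\mathcal S'$ to $\mathcal S$. This relaxation may depend on $\mathcal S'$, $\mathcal S$ and $Q$, but not on $W$.

**Theorem 1** *Let $\mathcal S=(A,\mathcal E)$ be a system and $Q\in\mathbb S^n$.*

(i) *If $Q\in\mathbb D(\mathcal S)^*$, then $\rho(N)\le N^2$.*

(ii) *If $Q\in\mathbb D^\vee(\mathcal S)^*$, then $\rho(N)\le N^2(N+1)^{|\mathcal E|(1+\log_2N)}$.*

(iii) *If $Q\notin\mathbb D^\vee(\mathcal S)^*$, then $\log\rho(N)=\Omega(N^{1/588})$. This holds even if $\mathcal S'$ ranges only over linear systems.*

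(iv) *If $A=O$ and $Q\notin\mathbb D(\mathcal S)^*$, then for every $\epsilon>0$ we have $\log\rho(N)\ge(\log N)^{2-\epsilon}$ for infinitely many $N$. This holds even if $\mathcal S'$ ranges only over complementarity systems.*

Implied constants may depend on $\mathcal S$ and $Q$, and the exponent in (iii) is not optimized. Assertion (i) follows from (3). We prove (ii) in Sect. 3.3, and (iii) and (iv) in Sect. 4.

### 3.2 Optimality of the DNN relaxation

A *scheme* assigns a relaxation $\mathbb K(\mathcal S)$ to each system in a class. Let $r(N)$ be the supremum of its orders on systems in at most $N$ variables. The scheme is *monotone* if

$$Q\in\mathbb K(\mathcal S)^*\quad\Longrightarrow\quad W^TQW\in\mathbb K(\mathcal S')^*$$

for every reformulation $W$ from $\mathcal S'$ to $\mathcal S$ within the class. By (3), $\mathbb D$ is monotone.

**Theorem 2** *Let $\mathbb K$ be a monotone scheme, and let $\mathcal S$ be any system in its class.*

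(i) *If the class consists of all linear systems and $\log r(N)=O(N^{1/600})$, then $\mathbb D(\mathcal S)\subset\operatorname{cl}\mathbb K(\mathcal S)$.*

(ii) *If the class consists of all complementarity systems and $r(N)=N^{O(1)}$, then $\mathbb D(\mathcal S)\subset\operatorname{cl}\mathbb K(\mathcal S)$.*

(iii) *If the class consists of all systems and $\log r(N)=O(N^{1/600})$, then $\mathbb D^\vee(\mathcal S)\subset\operatorname{cl}\mathbb K(\mathcal S)$.*

*Proof* Let $Q\in\mathbb K(\mathcal S)^*$, and let $\mathcal S'$ be a system of the class in at most $N$ variables. Form $\mathcal S''$ in the variables $(x',x)$ by imposing the constraints of both systems. If $\mathcal E\ne\emptyset$, also impose $x'_ax_i=0$ for all $a,i$. Then $\mathcal S''$ lies in the class.

For every substitution $W$ from $\mathcal S'$ to $\mathcal S$, the map $(x',x)\mapsto Wx'+x$ is a reformulation. Hence the members of $\mathbb K(\mathcal S'')$ supported on $x'$ form a relaxation of $\mathcal S'$ that certifies every $W^TQW$. The cost of $Q$ within the class is therefore at most $r(N+n)$.

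By Theorem 1, $Q\in\mathbb D(\mathcal S)^*$ in cases (i) and (ii), and $Q\in\mathbb D^\vee(\mathcal S)^*$ in case (iii). Taking duals completes the proof. □

To apply this to [14], put $H_1(x)=\|Ax\|^2+\sum_{(i,j)\in\mathcal E}x_ix_j$, and let

$$\eta=\inf\{Q_0\bullet X: X\in\mathbb D(\mathcal S),\ H_0\bullet X=1\}.$$

If (1) is feasible and its linear constraints define a bounded set, the Lagrangian–DNN bounds converge to $\eta$ as the multiplier tends to infinity [14, Lemmas 1 and 3].

**Corollary 1** *Let $\mathcal S=(A,\mathcal E)$ be any system. Take either $\mathcal S_0=(A,\emptyset)$ and a scheme as in Theorem 2(i), or $\mathcal S_0=(O,\mathcal E)$ and a scheme as in Theorem 2(ii). If $\mathbb K(\mathcal S_0)$ certifies $Q_0+\lambda H_1-yH_0$ for some $\lambda$, then $y\le\eta$.*

*Proof* We have $\mathbb D(\mathcal S)\subset\mathbb D(\mathcal S_0)\subset\operatorname{cl}\mathbb K(\mathcal S_0)$, and $H_1\bullet X=0$ on $\mathbb D(\mathcal S)$. □

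Thus, for these schemes, building either kind of constraint into the cone gains nothing over the limiting bound of [14].

### 3.3 A relaxation of quasipolynomial order

The construction turns the halving protocol of [2,24] into a conic formulation.

*Proof of Theorem 1(ii)* Let $\mathcal S'$ have $N$ variables, and let $\Gamma(a)$ be the set of neighbors of $a$ in its graph. For $C,B\subset[N]$, define

$$\mathbb K_0(C)=\mathbb D_C(\mathcal S'),\qquad \mathbb K_t(C)=\mathbb L_t(C,C),\qquad \mathbb L_t(C,\emptyset)=\mathbb K_{t-1}(C)\qquad(t\ge1).$$

For $B\ne\emptyset$, put $C^+=\{a\in C:|\Gamma(a)\cap B|>|B|/2\}$ and $C^-=C\setminus C^+$, and define

$$\mathbb L_t(C,B)=\sum_{a\in C^+}\mathbb L_t\bigl(C\setminus\Gamma(a),B\setminus\Gamma(a)\bigr)+\Bigl(\mathbb K_{t-1}(C^-)\cap\bigcap_{a\in C^-}\mathbb L_t\bigl(C^-,B\cap\Gamma(a)\bigr)\Bigr). \tag{4}$$

Each step uses at most $N+1$ cones and at least halves $|B|$. Hence $\mathbb K_{|\mathcal E|}([N])$ satisfies the stated bound on the order.

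By induction, each cone with first argument $C$ contains $x'x'^T$ for every $x'\in F(\mathcal S')$ supported in $C$. Indeed, either the support contains some $a\in C^+$ and avoids $\Gamma(a)$, or it lies in $C^-$. So $\mathbb K_{|\mathcal E|}([N])$ is a relaxation.

Now fix a substitution $W$, and let $V_i$ be the support of its $i$th row. Number the edges of $\mathcal E$, and say that $C$ *settles* $(i,j)$ if it misses $V_i$ or $V_j$. Suppose that $C$ settles all edges numbered above $t$. We claim that $X\mapsto WXW^T$ maps the following cones into $\mathbb D^\vee(\mathcal S)$:

- the cone $\mathbb K_t(C)$;
- the cone $\mathbb L_t(C,B)$, provided that $V_j\cap C\subset B$, where $(i,j)$ is edge number $t$.

For $t=0$, the set $I=\{i:V_i\cap C\neq\emptyset\}$ is stable, and (3) shows that the image lies in $\mathbb D_I(\mathcal S)$. For $t\ge1$, the first claim is a case of the second, which we prove by induction on $t$ and $|B|$.

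If $B=\emptyset$, then $C$ settles edge $t$. Otherwise, the terms of (4) indexed by $C^+$ satisfy the induction hypothesis, and it suffices to treat one cone in the intersection. If $V_i$ misses $C^-$, we use $\mathbb K_{t-1}(C^-)$. If there is an $a\in V_i\cap C^-$, then $V_j\subset\Gamma(a)$ by Condition (b), and we use $\mathbb L_t(C^-,B\cap\Gamma(a))$. This proves the claim, and $t=|\mathcal E|$ gives the assertion. □

## 4 Lower bounds

We first turn a small relaxation into an approximate sum of squares of low degree. We then show that such a sum of squares yields an approximate DNN certificate when the variables are counts. Finally, we construct counts that satisfy the constraints identically, for reasons that functions of low degree cannot exploit.

### 4.1 From relaxations to sums of squares

Lemma 2 below is a lifting statement in the line of [17,15,20], and we claim no priority for it or its method. We include a proof of the pointwise form that we need. It uses the entropy argument for random access codes [19].

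**Lemma 1** *Let $\Sigma$ be finite. For $x\in\Sigma^m$, let $R_x\in\mathbb S^D_+$ have trace at most $T$. Put $\bar R=\mathbf ER_x$ and $R_{a\sigma}=\mathbf E[R_x\mid x_a=\sigma]$. Then*

$$\mathbf E_{a\in[m],\,\sigma\in\Sigma}\ \|R_{a\sigma}^{1/2}-\bar R^{1/2}\|^2\le \frac{T\ln(D+1)}{m}.$$

*Proof* Append the diagonal entry $T-\operatorname{tr}R_x$ and divide by $T$. It then suffices to treat matrices of order $D+1$ and trace one.

The relative entropy $H(R\|R')=\operatorname{tr}R(\ln R-\ln R')$ is jointly convex and satisfies $H(R\|R')\ge\|R^{1/2}-R'^{1/2}\|^2$; see [10]. Let $R^{(a)}=\mathbf E[R_x\mid x_1,\dots,x_a]$. Telescoping, and then averaging over $x_1,\dots,x_{a-1}$ by convexity, gives

$$\ln(D+1)\ge\mathbf E\operatorname{tr}R_x\ln R_x-\operatorname{tr}\bar R\ln\bar R=\sum_{a=1}^m\mathbf E\,H(R^{(a)}\|R^{(a-1)})\ge\sum_{a=1}^m\mathbf E_\sigma H(R_{a\sigma}\|\bar R).$$

The assertion follows. □

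Let $\Omega=\Sigma_1\times\dots\times\Sigma_\ell$ be a set of *words*, with $|\Sigma_t|\le\beta$. A vector-valued function on $\Omega$ has *degree at most $s$* if it is a sum of functions of at most $s$ letters each. Put

$$\mu=2\ell\beta,\qquad m=\mu^6.$$

A *table* $\xi$ has rows $\xi_t\in\Sigma_t^m$ for $t\in[\ell]$. Each $J\in[m]^\ell$ selects from it the word $\xi[J]=(\xi_{t,J_t})_t$.

**Lemma 2** *Let $f:\Omega\to[0,M]$, where $M\ge1$, $25M^2\le2^s$ and $s\le\ell$. Suppose that $f(\xi[J])=P_\xi\bullet B_J$ for all $\xi,J$, with positive semidefinite matrices of order $r\le2^s$. Then some vector-valued $\phi$ of degree at most $s$ satisfies $\bigl|f-\|\phi\|^2\bigr|\le1$ on $\Omega$.*

*Proof* We first rescale the factors, as in [7]. Restrict to the range of $\sum_\xi P_\xi$. After a congruence, the identity maximizes the determinant on the convex hull of the $P_\xi$. The optimality condition gives $\operatorname{tr}P_\xi\le r$. Since the identity lies in that hull, $\operatorname{tr}B_J\le M$.

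Let $\mathbf E_t$ average over the $t$th letter, and put $\Lambda_t=\mathbf E_t+\mu(\mathrm{id}-\mathbf E_t)$. For each $t$ and each choice of the rows $\xi_{t+1},\dots,\xi_\ell$, we construct a matrix-valued function $V$ of $(J_u,\omega_u)_{u\le t}$ such that

$$VV^T=\mathbf E\bigl[P_\xi\mid \xi_{u,J_u}=\omega_u\ (u\le t),\ \xi_{t+1},\dots,\xi_\ell\bigr], \tag{5}$$

$$\mathbf E\|\Lambda_1\cdots\Lambda_tV\|^2\le T_t:=r(1+1/\ell)^t. \tag{6}$$

For $t=0$, take $V=P_\xi^{1/2}$.

For the step from $t$ to $t+1$, fix the rows after $t+1$, and let $V_x$ be the function belonging to $\xi_{t+1}=x$. Stack its values vertically into a matrix $\widehat V_x$ with $D\le r(m\beta)^t$ rows. Let $\Theta$ be the invertible $D\times D$ matrix that represents $\Lambda_1\cdots\Lambda_t$ on stacks, scaled so that $\|\Theta\widehat V_x\|^2$ is the left side of (6). Put

$$R_x=\Theta\widehat V_x\widehat V_x^T\Theta^T.$$

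Define the new function $V'$ by letting its stack at $(J_{t+1},\omega_{t+1})=(a,\sigma)$ be $\Theta^{-1}R_{a\sigma}^{1/2}$. This stack times its transpose equals $\mathbf E[\widehat V_x\widehat V_x^T\mid x_a=\sigma]$, and the diagonal blocks give (5). By Lemma 1,

$$\begin{aligned}\mathbf E\|\Lambda_1\cdots\Lambda_{t+1}V'\|^2&=\mathbf E_a\|\mathbf E_\sigma R_{a\sigma}^{1/2}\|^2+\mu^2\,\mathbf E_{a,\sigma}\|R_{a\sigma}^{1/2}-\mathbf E_{\sigma'}R_{a\sigma'}^{1/2}\|^2\\&\le T_t\bigl(1+\mu^2\ln(D+1)/m\bigr).\end{aligned}$$

Since $D+1\le(2m\beta)^\ell\le\mu^{7\ell}$ and $7\ell^2\ln\mu\le\mu^4$, this proves (6).

At $t=\ell$, put $\psi(\omega)=\bigl(m^{-\ell/2}B_J^{1/2}V(J,\omega)\bigr)_J$. By (5), $\|\psi\|^2=f$. Write the orthogonal decomposition $\psi=\sum_{S\subset[\ell]}\psi_S$, where $\psi_S$ depends only on the letters in $S$ and has mean zero in each of them. By (6),

$$\sum_S\mu^{2|S|}\,\mathbf E\|\psi_S\|^2\le \mathrm e\,rM.$$

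The function $\psi_S$ has at most $\beta^{|S|}$ equally likely arguments. Hence $\|\psi_S(\omega)\|\le(2\ell)^{-|S|}\sqrt{\mathrm e\,rM}$ for every $\omega$. For $\phi=\sum_{|S|\le s}\psi_S$, we obtain

$$\|\psi(\omega)-\phi(\omega)\|\le2^{-s}\sqrt{\mathrm e\,rM}\le\frac1{3\sqrt M}.$$

As $\|\psi\|\le\sqrt M$, the assertion follows. □

A *conjunction of width $c$* is the indicator that at most $c$ specified letters take specified values. A map $g:\Omega\to\mathbb R^n$ is *$c$-local* if each coordinate is a nonnegative combination of such conjunctions.

**Lemma 3** *Let $\mathcal S$ be a linear or a complementarity system, and let $g:\Omega\to F(\mathcal S)$ be $c$-local. Suppose that $|Q(g)|\le M$, with $M$ and $s$ as in Lemma 2. There is a system $\mathcal S'$ of the same kind, in at most $\mu^{7c}$ variables, with the following property. If a relaxation of $\mathcal S'$ of order at most $2^s$ certifies $W^TQW$ for all substitutions $W$, then some $\phi$ of degree at most $s$ satisfies*

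$$\bigl|Q(g(\omega))-\|\phi(\omega)\|^2\bigr|\le1\qquad(\omega\in\Omega). \tag{7}$$

*Proof* Take one variable for each conjunction of width $c$ in the entries of a table. There are at most $(1+\ell m\beta)^c\le\mu^{7c}$ of them. Let $\chi(\xi)$ be the vector of their values. Replacing letter $t$ by entry $(t,J_t)$ in the expression for $g$ gives a nonnegative matrix $W_J$ with

$$W_J\chi(\xi)=g(\xi[J]).$$

In the linear case, choose $A'$ with kernel $\operatorname{span}\{\chi(\xi)\}$. Condition (a) holds because $Ag=0$. In the complementarity case, let $\mathcal E'$ consist of the pairs of contradictory conjunctions. If $g_ig_j=0$ on $\Omega$, every conjunction used in $g_i$ contradicts every one used in $g_j$, so Condition (b) holds. In both cases $\chi(\xi)\in F(\mathcal S')$ and each $W_J$ is a substitution.

We finish with the standard factorization argument [13]. Choose $t_\xi$ with $\mathcal P(t_\xi)=\chi(\xi)\chi(\xi)^T$ and $P_\xi:=\mathcal L(t_\xi)\succeq O$. Restrict $t$ to the span of the $t_\xi$, and compress $\mathcal L$ to the range of $\sum_\xi P_\xi$. The matrix inequality is now strictly feasible. Conic duality gives $B_J\succeq O$ with $W_J^TQW_J\bullet\mathcal P(t)=B_J\bullet\mathcal L(t)$ on this span. Thus $Q(g(\xi[J]))=P_\xi\bullet B_J$, and Lemma 2 applies. □

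### 4.2 From sums of squares to DNN certificates

For $z\in\{0,1\}^{n\times k}$, let $y(z)\in\mathbb Z^n$ be the vector of row sums. Let $\phi(z)$ be vector-valued, of degree at most $d\le k/2$. The average of $\|\phi\|^2$ over $\{z:y(z)=y\}$ has the form

$$G(y)=\sum_{\alpha\in\mathbb Z^n_+,\ |\alpha|\le d}w_\alpha(y)\,\|p_\alpha(y)\|^2,\qquad w_\alpha(y)=\prod_{i=1}^n\prod_{l=0}^{\alpha_i-1}(y_i-l)\Bigl(1-\frac{y_i+l}{k}\Bigr). \tag{8}$$

Here $p_\alpha$ is a vector polynomial of degree at most $d-|\alpha|$, and $p_0(y)$ is the average of $\phi$ itself.

This is Blekherman's decomposition [18], applied to each row. In one row, a polynomial of degree $t\le k/2$ is a sum of terms $y^ah$, with $h$ harmonic and homogeneous of degree $j\le t-a$. On each slice, harmonic polynomials of different degrees are orthogonal, and the inner product in degree $j$ is $w_j(y)$ times a fixed inner product [12]. Products of orthonormal bases give (8).

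**Lemma 4** *Let $A$ be rational, with a positive vector in its kernel, and let $Q\in\mathbb S^n$. Let $d$ be sufficiently large and $k=d^{14}$. Suppose that $\phi$ has degree at most $d$ and*

$$\bigl|Q(y(z))-\|\phi(z)\|^2\bigr|\le1\quad\text{whenever } Ay(z)=0.$$

*Let $L$ be the Jacobian matrix of $p_0$ at the origin. Then some $Z\in\mathbb N^n$ satisfies*

$$|v^T(Q-L^TL-Z)v|\le O(1/d)\,\|v\|^2\qquad(v\in\ker A).$$

*The constants depend only on $A$ and $Q$.*

*Proof* The polytope $\Delta=\ker A\cap[0,1]^n$ has nonempty interior in the rational subspace $\ker A$. Every point of $k\Delta$ is therefore within distance $O(1)$ of an integer point of $k\Delta$, where $|G-Q|\le1$. By Markov's inequality for convex bodies [23], the gradient of $G-Q$ along $\ker A$ is at most $O(d^2/k)\max_{k\Delta}|G-Q|$ on $k\Delta$. Hence

$$|G-Q|\le2\quad\text{on }k\Delta. \tag{9}$$

Fix a closed ball $\mathcal B$ in $\ker A$ on which all coordinates are at least 1, and let $v\in\mathcal B$. For $d^2\le\tau\le d^{13}$, each factor of $w_\alpha(\tau v)$ equals $\tau v_i(1+O(1/d))$. There are at most $d$ factors, so $w_\alpha(\tau v)$ is within a constant factor of $(\tau v)^\alpha$. By (8) and (9),

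$$\sum_\alpha(\tau v)^\alpha\|p_\alpha(\tau v)\|^2=O(\tau^2)\qquad(d^2\le\tau\le d^{13}). \tag{10}$$

We use the following consequence of the univariate Markov inequality. Suppose that a vector polynomial of degree at most $d$, where $d\ge4$, has norm at most $b$ on $[\tau/d^3,\tau]$. Then its norm is at most $2b$ on $[0,\tau]$, and its $j$th coefficient has norm at most $2b(2d^2/\tau)^j$.

We evaluate (8) at $\tau_0v$, where $\tau_0=d^7$. First let $|\alpha|\le2$, put $\gamma=1-|\alpha|/2$, and write $p_\alpha(tv)=\sum_jc_jt^j$. By (10), for $d^5\le\tau\le d^{13}$,

$$\|c_j\|\,\tau_0^{\,j-\gamma}=O\bigl((2d^2)^j(\tau_0/\tau)^{j-\gamma}\bigr).$$

If $j<\gamma$, then $j=0$, and $\tau=d^5$ gives the bound $O(1/d)$. If $j>\gamma$, then $j-\gamma\ge j/2$, and $\tau=d^{13}$ gives $O((2/d)^j)$. Consequently,

$$\tau_0^{-\gamma}p_\alpha(\tau_0v)=O(1/d)+\begin{cases}Lv,&\alpha=0,\\0,&|\alpha|=1,\\p_\alpha(0),&|\alpha|=2.\end{cases}$$

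The left side is bounded, by (10).

For the remaining terms, consider $p(t)=\bigl((\tau_0v)^{\alpha/2}p_\alpha(tv)\bigr)_{|\alpha|\ge3}$. On $[d^{10},d^{13}]$, (10) gives

$$\|p(t)\|^2\le(\tau_0/t)^3\,O(t^2)=O(\tau_0^2/d^3).$$

By the Markov estimate, the same bound holds at $t=\tau_0$. Dividing (8) by $\tau_0^2$ and using (9), we find

$$Q(v)=\|Lv\|^2+\sum_{|\alpha|=2}\|p_\alpha(0)\|^2v^\alpha+O(1/d)\qquad(v\in\mathcal B).$$

The sum defines $Z$. The assertion follows because the supremum over $\mathcal B$ is a norm on the quadratic forms on $\ker A$. □

### 4.3 Linear constraints

We need a local map that satisfies $Ag=0$ on every word. We enforce each equation by a matching and compensate for its unmatched elements, a counting device familiar from total search problems [21]. The main step shows that the matching is of no help to a sum of squares.

*Proof of Theorem 1(iii)* Take a stable set $I$ and $X\in\mathbb D_I(\mathcal S)$ with $Q\bullet X<0$. Delete all coordinates $i$ with $X_{ii}=0$. This leaves a linear system, and any substitution to it becomes a substitution to $\mathcal S$ when padded with zero rows. We may therefore assume that $\mathcal E=\emptyset$ and that $\ker A$ contains a positive vector, namely the sum of the columns of $X$.

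Replace the rows of $A$ by an integer basis of their span, which may be empty. For each row $p$, there are vectors $h_p^+,h_p^-\ge0$ with $Ah_p^\pm=\pm e_p$, where $e_p$ is the $p$th unit vector. They are obtained by adding a large positive kernel vector to any solutions. Let $s$ be large, $d=3s$ and $k=d^{14}$.

*Step 1: the local map.* For each row $p$ and each $(i,a)\in[n]\times[k]$, create $|A_{pi}|$ *tokens*. Given $z\in\{0,1\}^{n\times k}$, these tokens are *active* if $A_{pi}>0$ and $z_{ia}=1$, or if $A_{pi}<0$ and $z_{ia}=0$. Also create

$$K_p=k\sum_i\max\{-A_{pi},0\}>0$$

*slots* for row $p$. This row has exactly $K_p+(Ay(z))_p$ active tokens.

A word consists of the bits $z$, a pointer from each token to a slot of its row, and a pointer from each slot to a token of its row. An active token and a slot are *matched* if they point to each other. Let $U_p$ and $U'_p$ count the unmatched active tokens and the unmatched slots of row $p$. Then $U_p-U'_p=(Ay(z))_p$. Hence

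$$g=y(z)+\sum_p\bigl(U_ph_p^-+U'_ph_p^+\bigr)$$

satisfies $g\ge0$ and $Ag=0$ on every word. Whether a given token or slot is counted is decided by reading at most three letters in succession, so $g$ is 3-local.

Here $\ell,\beta=O(k)$ and $M=O(k^2)$. Lemma 3 gives a linear system $\mathcal S'$ in $O(k^{42})=O(s^{588})$ variables. Suppose that a relaxation of $\mathcal S'$ of order at most $2^s$ certifies every $W^TQW$. We obtain $\phi$ of degree at most $s$ satisfying (7).

*Step 2: removing the pointers.* Consider the pairs $(z,\pi)$ in which $Ay(z)=0$ and $\pi$ matches, in each row, the active tokens bijectively to the slots. Such a pair defines a word, with inactive tokens pointing to the first slot. On this word $g=y(z)$.

The indicator of each value of each letter is an affine function of $z$ and of the indicators that given pairs belong to $\pi$. Therefore

$$\phi(z,\pi)=\sum_{|\kappa|\le s}a_\kappa(z)\,1_\kappa(\pi),\qquad\deg a_\kappa\le s. \tag{11}$$

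Here $\kappa$ ranges over the partial matchings of tokens to slots within rows, and $1_\kappa(\pi)$ indicates that $\kappa\subset\pi$.

For fixed $z$, define the operator

$$\mathcal T\psi=\sum_{|\kappa|\le s}1_\kappa\,\mathbf E_\pi[1_\kappa\psi].$$

It is positive semidefinite, and its range is the span of the $1_\kappa$. The permutations $\gamma$ of the slots within rows act simply transitively on the matchings $\pi$. Moreover, $|\pi\cap\gamma\pi|$ is the number $\operatorname{fix}\gamma$ of fixed slots. Thus

$$(\mathcal T\psi)(\pi)=\mathbf E_\gamma\Bigl[\sum_{t\le s}\binom{\operatorname{fix}\gamma}{t}\psi(\gamma\pi)\Bigr].$$

The coefficients do not depend on $z$, and permuting slots preserves the form (11). Every polynomial in $\mathcal T$ therefore preserves that form.

Choose a polynomial $\theta$ with $\theta(t)=t^{-1/2}$ at each of the finitely many nonzero eigenvalues that occur for any $z$. Then $\phi'=\theta(\mathcal T)\phi$ has the form (11), and

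$$\mathbf E_\pi\|\phi\|^2=\mathbf E_\pi\langle\phi',\mathcal T\phi'\rangle=\sum_{|\kappa|\le s}\bigl\|\mathbf E_\pi[1_\kappa\phi']\bigr\|^2. \tag{12}$$

If $\kappa\cup\kappa'$ is not a matching, then $\mathbf E_\pi[1_\kappa1_{\kappa'}]=0$. If it is a matching with $t_p$ pairs in row $p$, this average equals $\prod_p(K_p-t_p)!/K_p!$ times the indicator that its tokens are active. That indicator has degree at most $2s$ in $z$.

Hence the vector $(\mathbf E_\pi[1_\kappa\phi'])_\kappa$ agrees, whenever $Ay(z)=0$, with a polynomial $\tilde\phi(z)$ of degree at most $d$. By (7) and (12), $\tilde\phi$ satisfies the hypothesis of Lemma 4.

*Step 3: the contradiction.* The matrix $X$ is doubly nonnegative, and its range lies in $\ker A$. Lemma 4 gives

$$Q\bullet X\ge(L^TL+Z)\bullet X-O(1/s)\operatorname{tr}X\ge-O(1/s)\operatorname{tr}X.$$

This is false for all large $s$. So, for all large $s$, a linear system in $O(s^{588})$ variables requires order greater than $2^s$. □

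### 4.4 Complementarity constraints

Now a Boolean function decides which variable in each complementary pair may be positive. Its value must be easy to verify and hard to approximate.

Bun and Thaler [8] construct, for infinitely many $c$, a total Boolean function $h$ of $c^{O(1)}$ bits with two properties. At every input, the value of $h$ is forced by some $c$ of the bits, called a *certificate*. Every polynomial that approximates $h$ pointwise within $1/3$ has degree at least $c^{2-o(1)}$. We store certificates in cells, following the cheat sheet technique of [1]. That technique also underlies the quasipolynomial lower bounds for the clique versus independent set problem [4].

*Proof of Theorem 1(iv)* Take $X\in\mathbb D(\mathcal S)$ with $Q\bullet X<0$, and fix $\delta\in(0,1)$ such that

$$Q\bullet X+\delta|\mathcal E|\sum_{i,j}|Q_{ij}|X_{ij}<0. \tag{13}$$

*Step 1: two measures.* For some integer $s=c^{2-o(1)}$, no polynomial of degree at most $2s$ approximates $h$ within $(1-\delta)/2$. Otherwise, composition with a univariate polynomial depending only on $\delta$ would reduce the error to $1/3$ and contradict [8].

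Linear programming duality, as in [6], now gives probability measures $\nu_0,\nu_1$ that agree on all polynomials of degree at most $2s$ and satisfy $\mathbf E_{\nu_1}h-\mathbf E_{\nu_0}h\ge1-\delta$. In particular,

$$\nu_b(h=b)\ge1-\delta\qquad(b=0,1). \tag{14}$$

The maps $U_bf=(\sqrt{\nu_b(w)}f(w))_w$ satisfy $\langle U_bf,U_bf'\rangle=\mathbf E_{\nu_b}[ff']$. These inner products coincide on polynomials of degree at most $s$. After composing $U_1$ with an orthogonal map, we may thus assume that

$$U_0f=U_1f\quad\text{whenever }\deg f\le s. \tag{15}$$

*Step 2: the local map.* Put $k=s^{14}$. A word contains an input $w_e$ of $h$ for each edge $e=(i,j)$, where $i<j$. Vertex $i$ *wins* $e$ if $h(w_e)=0$, and $j$ wins it otherwise. The set $I(w)$ of vertices that win all their edges is stable.

The word also contains a *cell* for each $(i,a)\in[n]\times[k]$. This cell consists of a bit $z_{ia}$ and, for each edge $e\ni i$, of $c$ pointers to bits of $w_e$. It is *valid* if $z_{ia}=1$ and the bits pointed to force $i$ to win all its edges.

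Let $g_i$ count the valid cells of $i$. Then $g$ is $(1+2c|\mathcal E|)$-local and is supported in $I(w)$, so it takes values in $F(\mathcal S)$. Here $\ell$, $\beta$ and $M$ are all $c^{O(1)}$. Lemma 3 gives a complementarity system $\mathcal S'$ in at most $N=2^{O(c\log c)}$ variables. Suppose that a relaxation of $\mathcal S'$ of order at most $2^s$ certifies every $W^TQW$, and take $\phi$ satisfying (7).

*Step 3: a certificate on each piece.* Fix one certificate for each input of $h$. Given $w$ and $z$, fill the cells with $z_{ia}=1$ by pointers to these certificates. In all other cells, set every pointer to the first position. Let $\phi_w(z)$ be the value of $\phi$ at the resulting word.

For fixed $w$, each letter depends on at most one bit of $z$, so $\phi_w$ has degree at most $s$. On these words, $g_i=y_i(z)$ for $i\in I(w)$, and $g_i=0$ otherwise.

Apply Lemma 4 with $A=O$ to the matrix obtained from $Q$ by zeroing its entries outside $I(w)\times I(w)$. Only finitely many such matrices occur. The columns $L_i(w)$ of the Jacobian therefore satisfy, uniformly in $w$,

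$$\langle L_i(w),L_j(w)\rangle\le Q_{ij}\,1[i,j\in I(w)]+O(1/s). \tag{16}$$

By univariate interpolation, $L_i(w)$ is a fixed linear combination of values $\phi_w(z)$ with $z$ supported in row $i$. The pointers in those words depend only on $(w_e)_{e\ni i}$. Hence $L_i(w)$ has degree at most $s$ in $w_e$ for every edge $e\not\ni i$.

*Step 4: gluing the certificates.* For $o\in\{0,1\}^{\mathcal E}$, put $\nu_o=\bigotimes_e\nu_{o_e}$ and $U_o=\bigotimes_eU_{o_e}$, acting coordinatewise on vector-valued functions. Say that $o$ *favors* $i$ if the values $h(w_e)=o_e$ would make $i$ win all its edges.

By (15) and Step 3, the vector $v_i=U_oL_i$ is the same for all $o$ that favor $i$. If $i$ and $j$ are equal or nonadjacent, some $o$ favors both. Then (14) and (16) give

$$\langle v_i,v_j\rangle=\mathbf E_{\nu_o}\langle L_i(w),L_j(w)\rangle\le Q_{ij}+\delta|\mathcal E|\,|Q_{ij}|+O(1/s).$$

Since $X$ is doubly nonnegative and vanishes on $\mathcal E$,

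$$0\le\sum_{i,j}X_{ij}\langle v_i,v_j\rangle\le Q\bullet X+\delta|\mathcal E|\sum_{i,j}|Q_{ij}|X_{ij}+O(1/s).$$

This contradicts (13) for large $c$. Thus $\log_2\rho(N)>s=c^{2-o(1)}$, while $\log N=O(c\log c)$. □

## 5 Examples

### 5.1 Box constraints and binary variables

Consider the linear system $u_i+v_i=x_0$ $(i=1,2,3)$ and the triangle inequality

$$Q(x)=x_0^2-x_0(u_1+u_2+u_3)+u_1u_2+u_1u_3+u_2u_3\ge0.$$

It is valid because, on the feasible cone,

$$x_0\,Q(x)=u_1u_2u_3+v_1v_2v_3. \tag{17}$$

Take unit vectors $a_1,a_2,a_3$ with sum zero, and a unit vector $a_0$ orthogonal to them. Assign $a_0$, $(a_0+a_i)/2$ and $(a_0-a_i)/2$ to $x_0$, $u_i$ and $v_i$. Their Gram matrix $X$ lies in $\mathbb D(\mathcal S)$, and $Q\bullet X=-1/8$. By Theorem 1(iii), the cost of the triangle inequality is at least $2^{N^{\Omega(1)}}$.

Homogeneity is essential here. Suppose that $x_0$ were always replaced by one fixed linear form known to the relaxation, such as the constant 1 on a polytope. Then (17) would give a certificate from products of three constraints, which has polynomial size.

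If we add the constraints $u_iv_i=0$, each piece is a ray or the origin. Then $\mathbb D^\vee(\mathcal S)$ is generated by the matrices $xx^T$ with $x\in F(\mathcal S)$, and the cost drops to $N^{O(\log N)}$. The same holds for every valid quadratic inequality in a fixed number of binary variables.

### 5.2 Maximum stable set problems

Let $\mathcal S$ be the complementarity system of a graph with stability number $\alpha$, and let

$$Q(x)=\alpha\sum_ix_i^2-\Bigl(\sum_ix_i\Bigr)^2.$$

This form is positive semidefinite on every stable set. The DNN relaxation certifies it exactly when Schrijver's bound equals $\alpha$, and then $\rho(N)\le N^2$. For every other graph, including the 5-cycle, Theorem 1(ii) and (iv) give

$$\limsup_{N\to\infty}\frac{\log\log\rho(N)}{\log\log N}=2.$$

### 5.3 Both kinds of constraints

The assumption $A=O$ in Theorem 1(iv) cannot be dropped. By (3), the scheme

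$$\mathbb D(\mathcal S)\cap\operatorname{span}\{xx^T:x\in F(\mathcal S)\}$$

is compatible with all substitutions. Its order is at most $n^2$, although its equations may be hard to find.

Add the equation $2(u_1+u_2+u_3)=3x_0$ to the binary system of Sect. 5.1. The feasible cone becomes $\{0\}$, so this scheme certifies every form at polynomial cost. The Gram matrix $X$ of Sect. 5.1, however, still lies in $\mathbb D(\mathcal S)$.

## 6 Concluding remarks

For rational linear systems and for complementarity systems, the DNN relaxation is the tightest monotone scheme of polynomial order. For arbitrary systems, the cone $\mathbb D^\vee$ separates the inequalities of at most quasipolynomial cost from those of cost at least $2^{N^{\Omega(1)}}$. These statements concern semidefinite relaxations that are independent of the objective and the normalization. They do not restrict methods that adapt to either.

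The main question left open is which inequalities have polynomial cost when both kinds of constraints are present. They include those certified by the scheme of Sect. 5.3, and they all lie in $\mathbb D^\vee(\mathcal S)^*$. We do not know the answer even for the binary triangle inequality.
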